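\documentclass[aps,floats]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\Iloc}{{\cal I}_{\rm loc}}
\newcommand{\finproof}{\hfill$\square$}

\begin{document}

\title{Large deviations at Level 2.75 for sampled diffusions: \\
how long jumps limit the inference of the diffusion coefficient in periodic disordered media}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A diffusion in $\mathbb R^d$, with a smooth periodic force and a smooth periodic scalar diffusion coefficient $D(x)>0$, is observed over $N=T/\epsilon$ time steps of length $\epsilon$. From the Ito discretization, Monthus obtained a local formula for the probability of inferring a wrong coefficient $\hat D$. We determine how far this formula extends to the true diffusion, at speed $N$, when $\epsilon\to0$ and $T\to\infty$ at arbitrary relative rates. We prove a weak large deviation principle for the empirical density, current and kinetic energy, and a full one for the density and kinetic energy. The second rate function is explicit. It has a condensation transition at the threshold $1/D_c=1/D-1/D^*$, where $D^*(x)$ is the supremum of the squared ratio of the Euclidean to the Riemannian distance from $x$. For $d\ge2$, the local formula gives the exponent of a smooth inferred model with its steady state if and only if $\hat D\le D_c$ everywhere. In every dimension, it fails for some inferred models as soon as $D$ is not constant. Even for Brownian motion, the empirical density need not be the steady state of the inferred model. Discarding the long increments restores the local exponent for the density and kinetic energy, and no consistent test can exceed it.
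\end{abstract}

\maketitle

\section{Introduction}

Maps of forces and of diffusion coefficients are routinely reconstructed from single trajectories recorded at a finite frame rate \cite{masson,ronceray}. The probability that such a map is wrong by a finite amount is a question of large deviations. Monthus \cite{monthus} addressed it for several classes of Markov models, starting from the large deviations at Level 2.5 \cite{maes,barato}. Section VII\,G of \cite{monthus} concerns a diffusion observed over $N=T/\epsilon$ steps of length $\epsilon$. To leading order in $\epsilon$, it assigns the probability $e^{-N\Iloc}$ to the inference of an Ito force $\hat f$ and a diffusion coefficient $\hat D$, where
\begin{equation}
\Iloc(\hat f,\hat D)=\frac d2\int dx\,\hat P^*(x)\,h\Big(\frac{\hat D(x)}{D(x)}\Big),
\qquad h(u)=u-1-\ln u .
\label{loc}
\end{equation}
Here $D$ is the true coefficient, and the empirical density $\hat P^*$ is constrained to be the steady state of $(\hat f,\hat D)$.

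Two simplifications lead to Eq.~(\ref{loc}). The true propagator is replaced by the Gaussian propagator of the Ito (Euler) scheme, and only Gaussian empirical kernels are considered. One may hope that both become harmless as $\epsilon\to0$, so that Eq.~(\ref{loc}) can be improved into a theorem on the true diffusion. We find how far this is possible for smooth periodic media.

The obstruction is as follows. A single step from $x$ to a distant point $y$ has a probability of order $e^{-\ell(x,y)^2/4\epsilon}$, where $\ell$ is the Riemannian distance associated to $D$. The estimator records instead the Euclidean length $|y-x|$, and attributes it to the point $x$. A number of order $T$ of such steps changes $\hat D$ by a finite amount, at a cost of order $N$. These steps therefore compete with the mechanism behind Eq.~(\ref{loc}), however small $\epsilon$ is. They can be cheaper when their geodesics run through fast regions of the medium. We compute the outcome of this competition for the empirical density, current and kinetic energy, the set of observables called Level 2.75 in \cite{monthus}.

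The closest rigorous results known to us are the large deviation principles for the realized variance on a fixed time window \cite{dgw,kanaya,dgs}. There the volatility is a deterministic function of time, or is conditioned upon and independent of the driving noise, so that no distance appears. The function $h$ is also the integrand of Gantert's specific relative entropy \cite{gantert}. Linear branches of rate functions and condensation are known for Gaussian quadratic forms \cite{bercu}, for sample variances \cite{szavits} and for switching diffusions \cite{gueneau}. In parametric statistics, it is known that the exponent of an estimator can fall below the relative entropy between models when the family is curved \cite{kester}. Our tools are classical: heat kernel asymptotics, changes of measure and convex duality. The new results are the rate functions for a position-dependent diffusion coefficient, their dependence on the geometry of the whole sample, and the resulting domain of validity of Eq.~(\ref{loc}).

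Section \ref{sec_setting} sets the notations. The joint rate function of the three observables is obtained in section \ref{sec_275}. Section \ref{sec_D} gives its explicit form for the diffusion coefficient, and section \ref{sec_joint} compares it with Eq.~(\ref{loc}). Section \ref{sec_cut} identifies the best exponent that any use of the data can reach. Sections \ref{sec_ring} and \ref{sec_two} contain examples on the ring and in two-phase media, and section \ref{sec_conclusion} concludes. One tail estimate is proved in Appendix \ref{app}.

\section{Sampled diffusions and their empirical observables}
\label{sec_setting}

\subsection{Assumptions and notations}

The following assumptions hold throughout.

(i) The true model is the Ito equation $dx=f(x)dt+\sqrt{2D(x)}\,dB$ in $\mathbb R^d$. The force $f$ and the scalar coefficient $D>0$ are $C^\infty$ and $\mathbb Z^d$-periodic, one period being the disordered sample. All functions of $x$ are periodic, and integrals over $x$ are taken on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$.

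(ii) The data are the positions $x_0,\dots,x_N\in\mathbb R^d$. The increments $z_n=x_{n+1}-x_n$ are not reduced modulo the period. In the \emph{exact chain}, $x_n=x(n\epsilon)$. In the \emph{Euler chain} used in \cite{monthus}, $z_n$ is Gaussian given $x_n$, with mean $\epsilon f(x_n)$ and covariance $2\epsilon D(x_n)\Id$. For either chain, $W_\epsilon(x,z)$ is the density of the increment $z$ starting from $x$.

(iii) Limits are taken along any sequence with $\epsilon\to0$ and $T=N\epsilon\to\infty$, with arbitrary deterministic starting points. Since the sequence is arbitrary, the bounds also hold when $T\to\infty$ is taken before $\epsilon\to0$.

\subsection{Cost of a single step}

Let $\ell(x,y)$ be the infimum of $\int|d\gamma|/\sqrt{D(\gamma)}$ over the curves $\gamma$ from $x$ to $y$ in $\mathbb R^d$. The cost of a step is
\begin{equation}
c(x,z)=\ell(x,x+z)^2\quad\text{(exact chain)},\qquad
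c(x,z)=\frac{|z|^2}{D(x)}\quad\text{(Euler chain)}.
\end{equation}
In both cases $|z|^2/D_{\max}\le c\le|z|^2/D_{\min}$. Moreover $c=|z|^2/D(x)+O(|z|^3)$ uniformly in $x$, because minimizing curves stay within a distance $O(|z|)$ of $x$.

We use three classical facts on uniformly elliptic diffusions with smooth periodic coefficients. For the Euler chain they are immediate. Let $w_\epsilon(x,\xi)=(2\epsilon)^{d/2}W_\epsilon(x,\sqrt{2\epsilon}\,\xi)$.

(F1) For $\epsilon\le1$, one has $C^{-1}e^{-C|\xi|^2}\le w_\epsilon(x,\xi)\le Ce^{-|\xi|^2/C}$ \cite{aronson}.

(F2) As $\epsilon\to0$, $w_\epsilon(x,\xi)$ converges uniformly to the centered Gaussian density of covariance $D(x)\Id$ \cite{friedman}.

(F3) As $\epsilon\to0$, $-4\epsilon\ln W_\epsilon(x,z)\to c(x,z)$, uniformly in $x$ and in bounded $z$ \cite{varadhan}.

We also need a bound with the sharp constant for steps of all lengths. It is proved in Appendix \ref{app}.

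\begin{lemma}\label{lem_tail}
For each $\theta\in(0,1)$, the integral $\int dz\,W_\epsilon(x,z)e^{\theta c(x,z)/4\epsilon}$ is bounded, uniformly in $x$ and in small $\epsilon$.
\end{lemma}

The geometry of the sample enters through
\begin{equation}
D^*(x)=\sup_{z\ne0}\frac{|z|^2}{c(x,z)},\qquad
D_\infty(x)=\limsup_{|z|\to\infty}\frac{|z|^2}{c(x,z)},\qquad
\frac1{D_c(x)}=\frac1{D(x)}-\frac1{D^*(x)} .
\label{dstar}
\end{equation}
One has $\max(D,D_\infty)\le D^*\le D_{\max}$ and $D_c\in(D,+\infty]$. For the Euler chain, $D^*=D_\infty=D$ and $D_c=+\infty$. The exact chain has the following properties.

(G1) $D^*$ is continuous. Indeed, translating a curve by $x'-x$ multiplies its Riemannian length by at most $e^{C|x'-x|}$.

(G2) $D_c(x)<\infty$ wherever $\nabla D(x)\ne0$, as one sees by using a short segment in the direction of $\nabla D(x)$.

(G3) $D_\infty$ is a constant, and $D_\infty^{-1/2}\le\int D^{-1/2}dx$. Indeed, by periodicity and the triangle inequality, $\ell(x,x+z)$ depends on $x$ only through a bounded term. It then suffices to average the bound $\ell(x,x+z)\le|z|\int_0^1D^{-1/2}(x+tz)dt$ over $x$.

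The constant $D_\infty$ is the squared speed of first-passage percolation in the fastest direction. The role of this large-scale distance for periodic heat kernels is described in \cite{norris}.

\subsection{Time-empirical observables and inferred parameters}

The empirical density, the empirical Ito current and the empirical kinetic energy are the measures on $\mathbb T^d$
\begin{equation}
\rho_N=\frac1N\sum_{n=0}^{N-1}\delta_{x_n},\qquad
j_N=\frac1T\sum_{n=0}^{N-1}z_n\,\delta_{x_n},\qquad
k_N=\frac1{2dT}\sum_{n=0}^{N-1}|z_n|^2\,\delta_{x_n}.
\end{equation}
The last one is the kinetic energy of \cite{monthus} multiplied by $\epsilon/d$. The likelihood of the Euler chain depends only on $E_N=(\rho_N,j_N,k_N)$. Given a smooth nonnegative partition of unity $(\chi_a)$, the parameters inferred in the cell $a$ are
\begin{equation}
\hat f_a=\frac{\int\chi_a\,dj_N}{\int\chi_a\,d\rho_N},\qquad
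\hat D_a=\frac{\int\chi_a\,dk_N}{\int\chi_a\,d\rho_N}.
\label{cells}
\end{equation}
They maximize the Euler log-likelihood weighted by $\chi_a$, up to a term $\epsilon|\hat f_a|^2/2d$ in $\hat D_a$.

Let ${\cal E}$ be the set of triples $E=(\rho,j,k)$ formed by a probability measure, a vector-valued distribution and a finite positive measure. Its topology is generated by the pairings with smooth test functions. A model $(\hat f,\hat D)$ satisfying (i) has a unique steady state $\hat P^*$, which is smooth and positive. Its typical observables are
\begin{equation}
\hat E=(\hat P^*,\ \hat f\hat P^*,\ \hat D\hat P^*).
\label{ehat}
\end{equation}

\section{Large deviations at Level 2.75 for the density, the current and the kinetic energy}
\label{sec_275}

\subsection{Joint rate function}

For smooth functions $\psi,\phi$ on $\mathbb T^d$, define
\begin{equation}
R_\phi(x,z)=\phi(x+z)-\phi(x)-z\cdot\nabla\phi(x),\qquad
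g(x,z)=\psi(x)|z|^2+4R_\phi(x,z),\qquad
\Psi=\psi\,\Id+2\nabla^2\phi ,
\end{equation}
where $\nabla^2\phi$ is the Hessian matrix. The pair $(\psi,\phi)$ is \emph{admissible} if, for some $\theta\in(0,1)$,
\begin{equation}
g(x,z)\le\theta\,c(x,z)\qquad\text{for all }x,z .
\label{adm}
\end{equation}
This condition resembles the dual constraint of martingale optimal transport \cite{mot}. Since $g=z\cdot\Psi z+O(|z|^3)$, it implies $D\Psi\le\theta\,\Id$. We set
\begin{equation}
{\cal L}_{\psi,\phi}(E)=\frac d2\int\psi\,dk-\langle j,\nabla\phi\rangle+\frac12\int\ln\det(\Id-D\Psi)\,d\rho,
\qquad
I(E)=\sup_{(\psi,\phi)\ \rm admissible}{\cal L}_{\psi,\phi}(E).
\label{rate}
\end{equation}

\begin{theorem}\label{th_main}
The following bounds hold for both chains, each with its own cost $c$.

(a) If $E\in{\cal E}$ and $\alpha<I(E)$, some open neighborhood $O$ of $E$ satisfies $\limsup\frac1N\ln\mathbb P(E_N\in O)\le-\alpha$.

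(b) Every open set $O\subset{\cal E}$ satisfies $\liminf\frac1N\ln\mathbb P(E_N\in O)\ge-\inf_OI$.
\end{theorem}

This is a weak large deviation principle. The level sets of $I$ are not compact, because the divergence-free part of $j$ costs nothing at speed $N$. The rest of the section is the proof.

\subsection{Upper bound via an exponential martingale}

Fix an admissible pair and let $m_\epsilon(x)=\int dz\,W_\epsilon(x,z)e^{g(x,z)/4\epsilon}$. Put $z=\sqrt{2\epsilon}\,\xi$. On each ball $|\xi|\le M$, the exponent converges uniformly to $\xi\cdot\Psi\xi/2$. Choose $q>1$ with $q\theta<1$. H\"older's inequality, Lemma \ref{lem_tail} and (F1) show that the contribution of $|\xi|>M$ tends to zero as $M\to\infty$, uniformly in $x$ and in small $\epsilon$. By (F2),
\begin{equation}
m_\epsilon(x)\longrightarrow\det\big(\Id-D(x)\Psi(x)\big)^{-1/2}\qquad\text{uniformly in }x .
\label{mgf}
\end{equation}
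Along the trajectory the increments of $\phi$ telescope:
\begin{equation}
\frac1{4\epsilon}\sum_{n=0}^{N-1}g(x_n,z_n)
=N\left[\frac d2\int\psi\,dk_N-\langle j_N,\nabla\phi\rangle+\frac{\phi(x_N)-\phi(x_0)}T\right].
\end{equation}
The product $\prod_ne^{g(x_n,z_n)/4\epsilon}/m_\epsilon(x_n)$ has expectation one. Since $T\to\infty$, it follows that
\begin{equation}
\mathbb E\,e^{N{\cal L}_{\psi,\phi}(E_N)}\le e^{o(N)} .
\label{chernoff}
\end{equation}
If $\alpha<I(E)$, choose the pair so that ${\cal L}_{\psi,\phi}(E)>\alpha$. Markov's inequality for the open set $O=\{{\cal L}_{\psi,\phi}>\alpha\}$ proves (a).

\subsection{Modified jump-diffusions that make the observables typical}

As in \cite{monthus}, we look for a modified model in which the prescribed observables are typical. This model must be allowed to have jumps and an anisotropic diffusion matrix.

A \emph{regular quadruple} $(p,v,K,\nu)$ consists of a smooth probability density $p>0$, a smooth vector field $v$, a smooth field $K$ of positive definite symmetric matrices, and a smooth jump flow $\nu(x,z)\ge0$ with compact support in $\mathbb T^d\times(\mathbb R^d\setminus\{0\})$. They must satisfy the stationarity constraint
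\begin{equation}
\int v\cdot\nabla\phi\,dx+\int\tr(K\nabla^2\phi)\,dx+\iint\nu\,R_\phi\,dx\,dz=0
\qquad\text{for all smooth }\phi .
\label{stat}
\end{equation}
The \emph{image} of the quadruple is $(p,v,\kappa)\in{\cal E}$ and its \emph{cost} is ${\cal C}$, where
\begin{align}
\kappa&=\frac{\tr K}d+\frac1{2d}\int|z|^2\nu\,dz ,\label{kappa}\\
{\cal C}&=\frac12\int\left[\frac{\tr K}D-d\,p-p\ln\det\frac K{pD}\right]dx+\frac14\iint c\,\nu\,dx\,dz\ \ge0 .
\label{cost}
\end{align}

\begin{lemma}\label{lem_lower}
If an open set $O$ contains the image of a regular quadruple, then $\liminf\frac1N\ln\mathbb P(E_N\in O)\ge-{\cal C}$.
\end{lemma}

\emph{Proof.} Put $A=K/p$, $\lambda=p^{-1}\int\nu\,dz$ and $b=p^{-1}(v-\int z\,\nu\,dz)$. Define a modified chain, of law $\tilde{\mathbb P}$, as follows. With probability $1-\epsilon\lambda(x)$, the increment is Gaussian with mean $\epsilon b(x)$ and covariance $2\epsilon A(x)$. With probability $\epsilon\lambda(x)$, it has the density $\nu/(p\lambda)$. The limiting generator is
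\begin{equation}
{\cal G}\phi=\tr(A\nabla^2\phi)+b\cdot\nabla\phi+\frac1p\int\nu(x,z)\,[\phi(x+z)-\phi(x)]\,dz ,
\end{equation}
and Eq.~(\ref{stat}) says that $\int p\,{\cal G}\phi\,dx=0$.

\emph{Poisson equation.} By Schauder theory \cite{gt}, ${\cal G}:C^{2,1/2}(\mathbb T^d)\to C^{0,1/2}(\mathbb T^d)$ is a compact perturbation of an invertible operator, so it has index zero. If ${\cal G}\phi=0$, the function $u=\phi-\max\phi$ satisfies $\tr(A\nabla^2u)+b\cdot\nabla u-\lambda u\ge0$. The strong maximum principle gives $u=0$. The range of ${\cal G}$ thus has codimension one, and consists of the functions orthogonal to $p$. Hence, for every smooth $a$, the equation ${\cal G}\phi=a-\int ap\,dx$ has a solution, which is smooth by elliptic regularity.

\emph{Law of large numbers.} Uniformly in the starting point $x$,
\begin{equation}
\tilde{\mathbb E}[\phi(x+z)-\phi(x)]=\epsilon\,{\cal G}\phi+O(\epsilon^{3/2}),\quad
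\tilde{\mathbb E}[z]=\epsilon\frac vp+O(\epsilon^{3/2}),\quad
\tilde{\mathbb E}|z|^2=2d\epsilon\frac\kappa p+O(\epsilon^{3/2}),
\label{moments}
\end{equation}
and these three variables have variances $O(\epsilon)$. After summation along the trajectory and division by $T$, the martingale parts have variances $O(1/T)$. The first relation gives $\int a\,d\rho_N-\int ap\,dx=O(\epsilon^{1/2}+T^{-1/2})$ in $L^2(\tilde{\mathbb P})$. The other two then give $j_N\to v$ and $k_N\to\kappa$ in probability, against each test function. Therefore $\tilde{\mathbb P}(E_N\in O)\to1$.

\emph{Relative entropy.} By convexity, the relative entropy of one modified step with respect to $W_\epsilon(x,\cdot)$ is at most the weighted sum of those of its two components. By (F1), (F2) and dominated convergence, the contribution of the Gaussian component tends uniformly to $\frac12[\tr A/D-d-\ln\det(A/D)]$. By (F3), the contribution of the jumps satisfies, uniformly in $x$,
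\begin{equation}
\epsilon\left[\int\frac\nu p\ln\frac\nu p\,dz-\lambda\ln\lambda\right]-\epsilon\int\frac\nu p\ln W_\epsilon\,dz
\longrightarrow\frac1{4p}\int c\,\nu\,dz .
\end{equation}
The chain rule and the law of large numbers give $\limsup\frac1N{\rm KL}(\tilde{\mathbb P}\|\mathbb P)\le{\cal C}$. We conclude with the entropy inequality, valid for any event $\Omega$,
\begin{equation}
\ln\mathbb P(\Omega)\ge-\frac{{\rm KL}(\tilde{\mathbb P}\|\mathbb P)+\ln2}{\tilde{\mathbb P}(\Omega)} .
\label{entropy}
\end{equation}
\finproof

\subsection{Matching of the two bounds via convex duality}
\label{sec_dual}

Let $I_0(E)$ be the infimum of ${\cal C}$ over the regular quadruples of image $E$, with $I_0=+\infty$ if there is none. We regard $I_0$ as a function on the vector space of all triples of distributions, with its weak topology. The constraint and the image are linear and the cost is jointly convex, so $I_0$ is convex and nonnegative. Its lower semicontinuous envelope $\bar I_0$ is therefore the supremum of its continuous affine minorants \cite{ekeland}.

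The functions $I_0$ and $\bar I_0$ have the same infimum on every open set. Lemma \ref{lem_lower} thus proves (b) with $\bar I_0$ in place of $I$. It remains to show that every continuous affine minorant of $I_0$ is at most $I$ on ${\cal E}$. Such a minorant reads
\begin{equation}
{\cal A}(E)=\int a\,d\rho+\langle j,V\rangle+\frac d2\int\psi\,dk
\label{affine}
\end{equation}
with smooth $a,V,\psi$. The additive constant has been absorbed in $a$, since $\rho$ is normalized.

Adding a smooth divergence-free field to $v$ changes neither Eq.~(\ref{stat}) nor the cost. Hence $V$ is orthogonal to all such fields, so that $V=-\nabla\phi$ for a smooth periodic $\phi$.

Any $(p,K,\nu)$ can be completed into a regular quadruple. Indeed, the last two terms of Eq.~(\ref{stat}) equal $\int\sigma\phi\,dx$ for a smooth $\sigma$ of zero mean, and one can take $v=\nabla\Delta^{-1}\sigma$. Eliminating $v$ with Eq.~(\ref{stat}), the inequality ${\cal A}\le{\cal C}$ becomes
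\begin{equation}
\int ap\,dx+\frac12\int\left[\tr(K\Psi)-\frac{\tr K}D+d\,p+p\ln\det\frac K{pD}\right]dx+\frac14\iint(g-c)\,\nu\,dx\,dz\le0 ,
\end{equation}
and it holds for all $(p,K,\nu)$.

Since $\nu$ can be arbitrarily large, $g\le c$ everywhere. Next take $\nu=0$ and $K=pA$ with a constant matrix $A>0$, and let $p$ concentrate at a point $x$. This gives
\begin{equation}
a(x)+\frac12\left[\tr\big(A\Psi(x)\big)-\frac{\tr A}{D(x)}+d+\ln\det\frac A{D(x)}\right]\le0 .
\end{equation}
The supremum of the bracket over $A$ is infinite unless $D\Psi<\Id$, in which case it equals $-\ln\det(\Id-D\Psi)$. So $D\Psi<\Id$ on the whole torus, and $a\le\frac12\ln\det(\Id-D\Psi)$. Thus ${\cal A}\le{\cal L}_{\psi,\phi}$ on ${\cal E}$.

The pairs $(\theta\psi,\theta\phi)$ are admissible for $0<\theta<1$, and ${\cal L}_{\theta\psi,\theta\phi}(E)\to{\cal L}_{\psi,\phi}(E)$ as $\theta\to1$. Hence ${\cal A}\le I$, which completes the proof of Theorem \ref{th_main}. \finproof

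Comparing part (a) with Lemma \ref{lem_lower} also shows that $I(p,v,\kappa)\le{\cal C}$ for every regular quadruple.

\section{Probability to infer the diffusion coefficient: a condensation transition}
\label{sec_D}

When the current is not recorded, the rate function is explicit. For $u\ge0$, define
\begin{equation}
H_x(u)=\sup_{s<1/D^*(x)}\big[su+\ln(1-sD(x))\big]=
\begin{cases}
h\big(u/D(x)\big)&\text{if }u\le D_c(x),\\[2mm]
\dfrac u{D^*(x)}+\ln\Big(1-\dfrac{D(x)}{D^*(x)}\Big)&\text{if }u>D_c(x).
\end{cases}
\label{H}
\end{equation}
The second equality holds because the unconstrained maximum is at $s=1/D-1/u$.

\begin{theorem}\label{th_D}
For both chains, $(\rho_N,k_N)$ satisfies a full large deviation principle at speed $N$ in the weak topology. Writing $k=\hat D\rho+k_s$ with $k_s$ singular with respect to $\rho$, the rate function is
\begin{equation}
I_D(\rho,k)=\frac d2\int H_x\big(\hat D(x)\big)\,\rho(dx)+\frac d2\int\frac{k_s(dx)}{D^*(x)} .
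\label{ID}
\end{equation}
\end{theorem}

For the Euler chain, $D_c=\infty$ and the integrand is that of Eq.~(\ref{loc}). For the exact chain it becomes linear above $D_c(x)$, with a slope that depends on the whole sample. This slope is the cost per unit of kinetic energy of the cheapest jumps in Eq.~(\ref{cost}). These jumps form a vanishing fraction of the steps, which is why we speak of condensation. By (G2), the transition occurs at every point where $\nabla D\ne0$.

\emph{Proof.} The pair $(\psi,0)$ is admissible if and only if $\psi\le\theta/D^*$ for some $\theta\in(0,1)$. Define for the moment
\begin{equation}
I_D(\rho,k)=\sup_{(\psi,0)\ \rm admissible}\ \frac d2\left[\int\psi\,dk+\int\ln(1-\psi D)\,d\rho\right].
\label{IDdual}
\end{equation}
Eq.~(\ref{chernoff}) gives the local upper bound, hence the upper bound on compact sets. With the constant $\psi=1/(2D_{\max})$, it also gives an exponential tail at speed $N$ for the total mass of $k_N$. Sets of bounded mass are compact, so the upper bound extends to closed sets.

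For the lower bound, apply the argument of section \ref{sec_dual} to the convex function $\inf_jI_0(\rho,j,k)$. Its affine minorants are those of Eq.~(\ref{affine}) with $V=0$, for which one can take $\phi=0$.

It remains to evaluate Eq.~(\ref{IDdual}). It is at most Eq.~(\ref{ID}), by the definition of $H_x$. Conversely, let $\psi$ be any Borel function with values in $[-M,\theta/D^*(x)]$. By (G1), it is the limit in $L^1(\rho+k)$ of continuous functions with the same bounds. These are uniform limits of smooth admissible functions. So $\psi$ may be used in Eq.~(\ref{IDdual}).

Choose $\psi=\theta/D^*$ on a $\rho$-null set carrying $k_s$. Elsewhere, let $\psi$ be the point of $[-M,\theta/D^*]$ closest to $1/D-1/\hat D$. Monotone convergence as $M\to\infty$ and $\theta\to1$ gives Eq.~(\ref{ID}). \finproof

\section{Probability to infer the force and the diffusion coefficient with their steady state}
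\label{sec_joint}

\subsection{The steady-state constraint can be violated at a finite cost}

Very long jumps can carry a finite kinetic energy while being too rare to affect the density. This suggests the following bound.

\begin{lemma}\label{lem_long}
Let $\hat f$ and $0<D_1\le\hat D$ be smooth, and let $P_1$ be the steady state of $(\hat f,D_1)$. For both chains,
\begin{equation}
I(P_1,\hat fP_1,\hat DP_1)\le\frac d2\int P_1\left[h\Big(\frac{D_1}D\Big)+\frac{\hat D-D_1}{D_\infty}\right]dx .
\label{long}
\end{equation}
\end{lemma}

\emph{Proof.} Let $(\psi,\phi)$ be admissible. Letting $|z|\to\infty$ in Eq.~(\ref{adm}) gives $\psi\le1/D_\infty$. The stationarity of $P_1$ gives $-\int P_1\hat f\cdot\nabla\phi\,dx=\int P_1D_1\Delta\phi\,dx$. Hence
\begin{equation}
{\cal L}_{\psi,\phi}=\frac d2\int P_1\,\psi\,(\hat D-D_1)\,dx+\frac12\int P_1\big[D_1\tr\Psi+\ln\det(\Id-D\Psi)\big]dx .
\end{equation}
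Each eigenvalue $s$ of $\Psi$ satisfies $D_1s+\ln(1-Ds)\le h(D_1/D)$, and the bound follows. \finproof

The parameters $(\hat f,\hat D)$ can thus be inferred together with the steady state of a different model. An example in section \ref{sec_ring} shows that this can lower the exponent by an arbitrarily large factor.

\subsection{Domain of validity of the local formula}

We now impose the steady-state constraint, so that the event is the one considered in \cite{monthus}.

\begin{theorem}\label{th_iff}
Let $\hat f$ and $\hat D>0$ be smooth, and let $\hat E$ be given by Eq.~(\ref{ehat}).

(a) One has $I(\hat E)\le\Iloc(\hat f,\hat D)$. Equality holds if $\hat D\le D_c$ everywhere, and so it always holds for the Euler chain.

(b) For the exact chain in dimension $d\ge2$, the inequality is strict as soon as $\hat D>D_c$ at one point.

(c) For the exact chain in any dimension, if $D$ is not constant, the inequality is strict for $\hat f=0$ and every sufficiently large constant $\hat D$.
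\end{theorem}

\emph{Proof.} (a) The inequality is Lemma \ref{lem_long} with $D_1=\hat D$. Restricting Eq.~(\ref{rate}) to $\phi=0$ gives $I(\hat E)\ge I_D(\hat P^*,\hat D\hat P^*)$, which equals $\Iloc$ when $\hat D\le D_c$.

(b) If $\hat D(x)>D_c(x)$, then $1/D(x)-1/\hat D(x)>1/D^*(x)$. So there is a nonzero smooth jump flow $\nu$ supported in the open set where
\begin{equation}
c(x,z)<\Big(\frac1{D(x)}-\frac1{\hat D(x)}\Big)|z|^2 .
\end{equation}
Put $e=\frac1{2d}\int|z|^2\nu\,dz$. Define the smooth function $\sigma$ of zero mean by $\int\sigma\phi\,dx=\int e\,\Delta\phi\,dx-\iint\nu R_\phi\,dx\,dz$. Since $d\ge2$, we can introduce the traceless matrix field
\begin{equation}
K_0=\frac d{d-1}\Big(\nabla^2-\frac{\Id}d\,\Delta\Big)\Delta^{-2}\sigma ,
\qquad\text{which satisfies}\quad\int\tr(K_0\nabla^2\phi)\,dx=\int\sigma\phi\,dx .
\end{equation}
For small $t\ge0$, the quadruple
\begin{equation}
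\Big(\hat P^*,\ \ \hat f\hat P^*,\ \ (\hat D\hat P^*-te)\,\Id+tK_0,\ \ t\nu\Big)
\end{equation}
satisfies Eq.~(\ref{stat}), is regular, and has the image $\hat E$. At $t=0$ its cost is $\Iloc$. The traceless part does not contribute at first order, so
\begin{equation}
\frac{d{\cal C}}{dt}\Big|_{t=0}=\frac14\iint\nu\left[c-\Big(\frac1D-\frac1{\hat D}\Big)|z|^2\right]dx\,dz<0 .
\end{equation}
Since $I(\hat E)\le{\cal C}$, the claim follows.

(c) Apply Lemma \ref{lem_long} with $\hat f=0$ and constants $D_1\le\hat D$, so that $P_1=\hat P^*=1$. At $D_1=\hat D$ the bound equals $\Iloc$, and its derivative with respect to $D_1$ is $\frac d2[\int D^{-1}dx-1/\hat D-1/D_\infty]$. By (G3) and the strict Jensen inequality, $1/D_\infty<\int D^{-1}dx$. The derivative is thus positive for large $\hat D$, and a slightly smaller $D_1$ lowers the bound. \finproof

\section{Best possible exponent and its recovery via a cutoff on the increments}
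\label{sec_cut}

Call a test of the model $(\hat f,\hat D)$ \emph{consistent} if it accepts this model with a probability tending to one when the data come from it. We are interested in the exponent of its acceptance probability when the data come from $(f,D)$.

By Theorem \ref{th_main}, a test that accepts a fixed neighborhood of $\hat E$ has an exponent of at most $I(\hat E)$. To do better, we borrow the threshold that Mancini \cite{mancini} introduced for processes with genuine jumps. Let $k_N^{\rm cut}$ be defined as $k_N$, keeping only the terms with $|z_n|\le r_\epsilon$, where $r_\epsilon\to0$ and $r_\epsilon/\sqrt\epsilon\to\infty$.

\begin{theorem}\label{th_cut}
The following statements hold for both chains.

(a) The pair $(\rho_N,k_N^{\rm cut})$ satisfies the large deviation principle of Theorem \ref{th_D} with $D^*$ replaced by $D$.

(b) Let $\hat f$ and $\hat D>0$ be smooth. The acceptance events $\Omega_N$ of any consistent test of $(\hat f,\hat D)$ satisfy $\liminf\frac1N\ln\mathbb P(\Omega_N)\ge-\Iloc(\hat f,\hat D)$. Consistent tests based on $(\rho_N,k_N^{\rm cut})$ come arbitrarily close to this exponent.
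\end{theorem}

\emph{Proof.} (a) Let $\psi\le\theta/D$ and $0<\theta<\theta'<1$. Since $c=|z|^2/D+O(|z|^3)$, the function $g=\psi|z|^2\mathbf 1_{|z|\le r_\epsilon}$ satisfies $g\le\theta'c$ for small $\epsilon$. Since $r_\epsilon/\sqrt\epsilon\to\infty$, the limit in Eq.~(\ref{mgf}) is unchanged. This gives the upper bound.

For the lower bound, use only the quadruples with $\nu=0$. The discarded energy then has a vanishing expectation, so Lemma \ref{lem_lower} still holds. In section \ref{sec_dual} with $V=0$ and $\nu=0$, the only remaining condition on $\psi$ is $D\psi<1$. The proof ends as for Theorem \ref{th_D}.

(b) The bound is the argument of Stein's lemma \cite{dz}. Let $\tilde{\mathbb P}$ be the law of the chain of parameters $(\hat f,\hat D)$. It satisfies the moment estimates of Eq.~(\ref{moments}), by Ito's formula in the exact case, so that $E_N\to\hat E$ in probability. By (F1) and (F2) for the two models, the relative entropy of one step tends uniformly to $\frac d2h(\hat D/D)$. Eq.~(\ref{entropy}) gives the bound.

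By (F1), the discarded energy also vanishes under $\tilde{\mathbb P}$. The test that accepts when $(\rho_N,k_N^{\rm cut})$ lies in a neighborhood of $(\hat P^*,\hat D\hat P^*)$ is therefore consistent. By (a), its exponent tends to $\Iloc$ as the neighborhood shrinks. \finproof

So a cutoff strictly improves the exponent in the cases (b) and (c) of Theorem \ref{th_iff}, although the observed process has continuous paths.

\section{Application to the diffusion on a ring}
\label{sec_ring}

\subsection{Disordered diffusion coefficient}

In dimension $d=1$ the geodesics are segments. For the exact chain, Eq.~(\ref{dstar}) becomes
\begin{equation}
D^*(x)=\left[\inf_{z\ne0}\frac1z\int_x^{x+z}\frac{dy}{\sqrt{D(y)}}\right]^{-2},
\qquad
D_\infty=\left[\int_0^1\frac{dy}{\sqrt{D(y)}}\right]^{-2}.
\end{equation}
At a slow point, where $D(x)<D_\infty$, the relative error at which the condensation starts is
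\begin{equation}
\frac{D_c(x)}{D(x)}-1=\frac{D(x)}{D^*(x)-D(x)}\le\frac{D(x)}{D_\infty-D(x)} .
\end{equation}
Where $D(x)\ll D_\infty$, the local integrand thus describes only very small overestimates.

\subsection{Brownian motion: an error that avoids the inferred steady state}

Take $f=0$ and $D=1$. The two chains coincide and $D_\infty=1$. Consider the inferred parameters
\begin{equation}
\hat f(x)=-\beta\sin4\pi x,\qquad\hat D(x)=\frac{3+\cos2\pi x}4 .
\end{equation}
For an even function $D_1>0$, the steady state of $(\hat f,D_1)$ is
\begin{equation}
P_1(x)\propto\frac{e^{-\beta\Phi(x)}}{D_1(x)},\qquad\Phi(x)=\int_0^x\frac{\sin4\pi y}{D_1(y)}\,dy .
\end{equation}
The periodic function $\Phi$ has exactly two local minima, $\Phi(0)=0$ and
\begin{equation}
\Phi(1/2)=\int_0^{1/4}\sin(4\pi y)\left[\frac1{D_1(y)}-\frac1{D_1(y+1/4)}\right]dy .
\end{equation}
For $D_1=\hat D$ this value is negative. So $\hat P^*$ concentrates at $1/2$ as $\beta\to\infty$, and $\Iloc\to\frac12h(\frac12)=(2\ln2-1)/4>0$.

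Now fix a smooth even $D_1$ with $0<D_1\le\hat D$, equal to $\hat D$ outside $\frac1{16}<|x|<\frac3{16}$, and so small inside that $\Phi(1/2)>0$. Then $P_1$ concentrates at $0$, where $D_1=\hat D=1$. The bound of Eq.~(\ref{long}) tends to zero as $\beta\to\infty$.

Fix $\beta$ and a tolerance. For every sufficiently fine partition of unity, the event that all the estimates of Eq.~(\ref{cells}) match $(\hat f,\hat D)$ within this tolerance contains a neighborhood of $(P_1,\hat fP_1,\hat DP_1)$. By Theorem \ref{th_main}, its exponent is at most the bound of Eq.~(\ref{long}). The exponent for inferring $(\hat f,\hat D)$ alone can therefore be an arbitrarily small fraction of $\Iloc$, even for the Euler chain.

\section{Application to two-phase media in dimension $d\ge2$}
\label{sec_two}

We consider the exact chain in a smooth periodic medium made of a background $D=1$ and of fast regions. The effect of these regions depends on whether they percolate.

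\subsection{Isolated fast inclusions}

Assume that $D=1$ outside a periodic family of compact inclusions, with diameters at most $R$ and mutual distances at least $\delta$. If $x$ is at a distance at least $\delta$ from all of them, then
\begin{equation}
D^*(x)\le(1+R/\delta)^2 ,
\label{isolated}
\end{equation}
whatever the values of $D$ in the inclusions.

To see this, follow a curve from $x$ to $x+z$. Whenever it hits an inclusion, skip to its last visit to that inclusion. Each skip has a displacement at most $R$, and is preceded by a piece of length at least $\delta$ in the background. If $s$ is the total length of the retained pieces, then $|z|\le s+Rs/\delta$, while the Riemannian length is at least $s$. This proves Eq.~(\ref{isolated}). So $H_x(u)$ stays bounded away from zero for each $u\ne1$, uniformly in the contrast.

\subsection{Percolating fast channels}

Assume instead that $D\ge\Lambda$ along a curve of Euclidean length $\tau|m|$ that joins a point $y$ to $y+m$, with $m\in\mathbb Z^d\setminus\{0\}$. Repeating this curve periodically gives
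\begin{equation}
D^*(x)\ge D_\infty\ge\Lambda/\tau^2\qquad\text{at every point }x .
\end{equation}
Since $\ln(1-sD)\le-sD$, Eq.~(\ref{H}) gives $H_x(u)\le(u-D)/D^*$ for $u\ge D$. Every overestimate $\hat D\ge D$ thus satisfies
\begin{equation}
I_D(\rho,\hat D\rho)\le\frac{d\,\tau^2}{2\Lambda}\int(\hat D-D)\,d\rho .
\label{channel}
\end{equation}
This bound involves neither the width of the channel nor its distance to the place where the error is made. For a fixed error supported in the background, the local exponent does not depend on $\Lambda$, while the true one tends to zero as $\Lambda\to\infty$.

The extreme case is $1\le D\le\Lambda$, with $D=\Lambda$ on a closed straight line of the torus and $D=1$ outside an arbitrarily thin tube around it. Then $D^*=\Lambda=D_{\max}$ everywhere. For $\Lambda=10$, the condensation in the background starts at $D_c=10/9$, and one finds $H_x(2)\simeq0.095$ instead of $h(2)\simeq0.307$.

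For every sample, replacing $D^*$ by $D_{\max}$ in Eq.~(\ref{ID}) gives a lower bound on the rate function. The straight channel attains this bound, so it cannot be improved without information on the geometry.

\section{Conclusion}
\label{sec_conclusion}

For smooth periodic media with a scalar diffusion coefficient, and at speed $N=T/\epsilon$ with $\epsilon\to0$ and $T\to\infty$, the status of Eq.~(\ref{loc}) is as follows.

(1) It is the best exponent of a consistent test, and it is approached once the long increments are discarded.

(2) Without a cutoff, it is the exponent of an inferred model together with its steady state for the Euler chain. For the true diffusion in dimension $d\ge2$, this remains correct exactly when $\hat D\le D_c$ everywhere.

(3) Without a cutoff, the rate function for the diffusion coefficient is given by Eq.~(\ref{ID}). It depends on the geodesics of the whole sample.

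(4) The coupling of the inferred parameters through their steady state is not a hard constraint. The stationarity condition that does hold involves jumps, as in Eq.~(\ref{stat}).

We have not treated a fixed window $T$, for which only finitely many macroscopic jumps are affordable. Nor have we treated the corrections of order $T$ to the logarithm of the probability, which contain the cost of a wrong force.

\appendix

\section{Sharp exponential moment for a single step}
\label{app}

We prove Lemma \ref{lem_tail}. For the Euler chain, $c/4\epsilon=|G+O(\sqrt\epsilon)|^2/2$ with a standard Gaussian vector $G$, and the claim is immediate.

For the exact chain started at $x$, the function $u(y)=\ell(x,y)$ is Lipschitz, with $D|\nabla u|^2\le1$ almost everywhere. Let $u_\epsilon$ be its convolution with a smooth mollifier of radius $\sqrt\epsilon$. With constants independent of $x$,
\begin{equation}
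|u_\epsilon-u|\le C\sqrt\epsilon,\qquad
D|\nabla u_\epsilon|^2\le1+C\sqrt\epsilon,\qquad
|\nabla^2u_\epsilon|\le C/\sqrt\epsilon .
\end{equation}
Ito's formula for $u_\epsilon(x(t))$ gives $0\le\ell(x,x(\epsilon))\le M_\epsilon+C'\sqrt\epsilon$. Here $M$ is a continuous martingale started at zero, whose quadratic variation at time $\epsilon$ is at most $2\epsilon(1+C\sqrt\epsilon)$. By the exponential martingale inequality, the variable $Y=\ell(x,x(\epsilon))/\sqrt{4\epsilon}$ satisfies
\begin{equation}
\mathbb P(Y\ge C'/2+y)\le\exp\Big(-\frac{y^2}{1+C\sqrt\epsilon}\Big)\qquad\text{for }y\ge0 .
\end{equation}
Fix $\epsilon_0\le1$ such that $\theta(1+C\sqrt{\epsilon_0})<1$. Then $\mathbb E\,e^{\theta Y^2}$ is bounded uniformly in $x$ and in $\epsilon\le\epsilon_0$, as claimed. \finproof

\end{document}
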